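# A SHORT PROOF OF CONVERGENCE TO THE OPTIMAL SET FOR DISTRIBUTED CONVEX OPTIMIZATION UNDER MARKOVIAN SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni and Wang studied a continuous-time distributed gradient algorithm on a rapidly switching network. Their main theorem states that the algorithm converges weakly to an average system, which in turn converges to the optimal solution. This paper gives a short proof, based on one change of variable and one penalty inequality. The assumptions are differentiable convex costs with a nonempty compact optimal set, a vanishing gain with infinite integral, and undirected, jointly connected graphs switched by a finite irreducible Markov chain. The gradients need not be bounded or Lipschitz. Convergence is to the optimal set, hence to the optimal solution when it is unique. An example shows that there may otherwise be no limit point-wise. For a deterministic initial state, the mean distance to the optimal set also tends to zero at every fixed switching speed.

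*Keywords:* distributed convex optimization, averaging, Markovian switching, penalty function

*Classification:* 93C15, 90C25, 34C29

## 1. INTRODUCTION

In distributed convex optimization, $N$ agents seek a minimizer of a sum of convex functions. Each agent knows one summand and communicates only with its neighbors. The basic algorithm combines attraction to the neighbors with a local gradient term whose gain tends to zero. Its analysis is harder when the network changes randomly and may be disconnected at every instant.

We first recall the discrete-time literature. The distributed subgradient method was analyzed by Nedić and Ozdaglar [9]. Wang and Ren [14] obtained convergence to the optimal set without square summability of the steps, for bounded subgradients and deterministic graph sequences. Yi and Li [15] treated Markovian switching with bounded subgradients and two power-law step sizes. Both of these proofs establish consensus first and then study the mean of the agents' states.

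In continuous time, Ni and Wang [10] approached Markovian switching by averaging; see also their sequel [11]. Their main result, [10, Theorem 3.6], is obtained in three stages. An expansion of the backward Kolmogorov equation produces an average system. Variation of constants shows that this system reaches consensus. Cocoercivity and Gronwall's inequality are then used to identify the limit.

The average system is a gradient flow with a slowly vanishing term. Cabot [5] proved that such flows approach the set of constrained minimizers in finite dimension. His is the closest earlier result for this half of the problem, and we claim no novelty for the conclusion of Theorem 3.2 below. Attouch and Czarnecki [2] proved convergence to a point under an integrability condition, which here amounts to square integrability of the gain.

Our proof rests on two observations. First, the vector field is monotone, so the distance from a solution to any curve is controlled by the residual of that curve. A single substitution then gives the averaging statement. Second, the cost plus a large multiple of the disagreement is bounded below by a positive constant away from the optimal set. This gives consensus and optimality together, with no preliminary bound on the trajectory or the gradients.

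The tools are classical. The residual estimate comes from monotone operator theory [4], and the substitution is that of Bogoliubov and Mitropolsky [3]. Averaging for random equations goes back to Khasminskii [8]. Trapping a trajectory near the optimal set is a standard device for subgradient methods, used for instance in [14]. The contribution is the short route through these tools.

Sections 2 and 3 contain the whole proof of the theorem of [10]. The last two sections are supplements. Section 4 shows that fast switching is unnecessary for convergence in mean. Section 5 shows that, when there are several minimizers, the theorem has to be read as convergence to the optimal set.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1. Problem formulation

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be convex and differentiable, hence continuously differentiable. The problem is

$$\text{minimize}\quad \sum_{i=1}^N f_i(x). \tag{1}$$

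As in [10], the optimal set is assumed nonempty and compact. After subtracting a constant from $f_1$, the optimal value is $0$. For $X=(x_1,\dots,x_N)\in\mathbb R^{nN}$ put

$$F(X)=\sum_{i=1}^N f_i(x_i),\qquad Z=\{(x,\dots,x): x\text{ solves }(1)\},\qquad d(X)=\operatorname{dist}(X,Z).$$

The set $Z$ is compact and convex, and $F=0$ on $Z$. The statement $d(X(t))\to0$ expresses both consensus and optimality. If (1) has a unique solution $x^*$, it says that $X(t)\to X^*=(x^*,\dots,x^*)$.

### 2.2. Network structure

Let $L_1,\dots,L_S$ be the Laplacians of undirected graphs on $\{1,\dots,N\}$ with positive edge weights, and put $\mathcal L_j=L_j\otimes I_n$. Each $\mathcal L_j$ is symmetric and positive semidefinite, and annihilates the consensus vectors $(x,\dots,x)$. The active graph is selected by a continuous-time Markov chain $\sigma$ on $\{1,\dots,S\}$.

**Assumption 2.1.** The chain $\sigma$ is irreducible, with stationary distribution $\pi$, and the union of the $S$ graphs is connected.

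This is Assumption 3.1 of [10], with the ergodicity specified in Remark 3.2 there. The initial distribution is arbitrary. By the ergodic theorem [12, Theorem 3.8.1], the fraction of $[0,u]$ spent in state $j$ tends almost surely to $\pi_j>0$ as $u\to\infty$. Define

$$\bar{\mathcal L}=\sum_j\pi_j\mathcal L_j,\qquad \psi(X)=X^T\bar{\mathcal L}X .$$

The function $\psi$ is convex and nonnegative. Since the union graph is connected, it vanishes exactly on the consensus vectors.

### 2.3. Distributed optimization dynamics

The gain $s:[0,\infty)\to(0,\infty)$ is locally integrable and satisfies

$$\lim_{t\to\infty}s(t)=0,\qquad \int_0^\infty s(t)\,dt=\infty. \tag{2}$$

For $\alpha>0$, the algorithm and its average system are

$$\dot X^\alpha=-\mathcal L_{\sigma(t/\alpha)}X^\alpha-s(t)\nabla F(X^\alpha), \tag{3}$$

$$\dot{\bar X}=-\bar{\mathcal L}\bar X-s(t)\nabla F(\bar X). \tag{4}$$

They have a common initial state, which does not depend on $\alpha$ and may be random. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The conditions on the costs and the gain are in force throughout.

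Both systems have the form

$$\dot X=-\mathcal L(t)X-s(t)\nabla F(X), \tag{5}$$

where $\mathcal L(t)$ is bounded, measurable, symmetric and positive semidefinite, and annihilates $Z$. Let $z$ be the point of $Z$ nearest to $X$. The function $d^2$ is continuously differentiable with gradient $2(X-z)$, and convexity gives $(X-z)^T\nabla F(X)\ge F(X)$. Hence, along (5),

$$\frac12\frac{\mathrm d}{\mathrm dt}\,d(X)^2\le -X^T\mathcal L(t)X-s(t)F(X). \tag{6}$$

### 2.4. Preliminary lemmas

**Lemma 2.2. (Comparison)** Equation (5) has a unique global forward solution from each initial state. If $X$ is a solution and $Y$ is any locally absolutely continuous curve, then for $t\ge a$

$$\|X(t)-Y(t)\|\le\|X(a)-Y(a)\|+\int_a^t\|r(\tau)\|\,d\tau,\qquad r=\dot Y+\mathcal LY+s\nabla F(Y).$$

*Proof.* Put $E=X-Y$. Since $\mathcal L\succeq0$ and $\nabla F$ is monotone,

$$E^T\dot E=-E^T\mathcal LE-sE^T\big(\nabla F(X)-\nabla F(Y)\big)-E^Tr\le\|E\|\,\|r\|.$$

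So the derivative of $(\|E\|^2+\eta)^{1/2}$ is at most $\|r\|$ for every $\eta>0$. Integrating and letting $\eta\to0$ gives the estimate. Local solutions exist by Carathéodory's theorem. Taking for $Y$ a second solution gives uniqueness, and taking $Y$ constant excludes blow-up. □

**Lemma 2.3. (Penalty Inequality)** For every $\varepsilon>0$ there is $M>0$ such that

$$F(X)+M\psi(X)\ge 1/M\qquad\text{whenever } d(X)\ge\varepsilon .$$

*Proof.* The open sets $\{F+M\psi>1/M\}$ increase with $M$. They cover the compact set $\{d=\varepsilon\}$: at each of its points either $\psi>0$, or the point is a nonoptimal consensus vector and $F>0$. Hence one of them contains $\{d=\varepsilon\}$.

For this $M$, the function $F+M\psi$ is convex and vanishes on $Z$. If $d(X)\ge\varepsilon$, a segment from $Z$ to $X$ meets $\{d=\varepsilon\}$. The function is $0$ at the start of the segment and exceeds $1/M$ at the meeting point. By convexity it exceeds $1/M$ at $X$. □

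## 3. AVERAGING APPROACH TO DISTRIBUTED CONVEX OPTIMIZATION

### 3.1. Approximation by the average system

**Theorem 3.1.** Under Assumption 2.1, almost surely $X^\alpha\to\bar X$ uniformly on every bounded interval as $\alpha\to0$.

*Proof.* Write $\mathcal L(t)=\mathcal L_{\sigma(t/\alpha)}$ and

$$A(t)=\int_0^t\big(\mathcal L(\tau)-\bar{\mathcal L}\big)\,d\tau=\alpha\int_0^{t/\alpha}\big(\mathcal L_{\sigma(\tau)}-\bar{\mathcal L}\big)\,d\tau .$$

By the ergodic theorem, almost surely $\int_0^u(\mathcal L_{\sigma(\tau)}-\bar{\mathcal L})\,d\tau=o(u)$. On such a sample path, $A\to0$ uniformly on every interval $[0,T]$ as $\alpha\to0$.

Compare $X^\alpha$ with the curve $Y=\bar X-A\bar X$, which has the same initial state. By (4),

$$\dot Y=-\mathcal L\bar X-s\nabla F(\bar X)-A\dot{\bar X},$$

so the residual of $Y$ is

$$r=-A\dot{\bar X}-\mathcal LA\bar X+s\big(\nabla F(\bar X-A\bar X)-\nabla F(\bar X)\big).$$

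On $[0,T]$ the curve $\bar X$ is bounded, and $\dot{\bar X}$ and $s$ are integrable. None of them depends on $\alpha$. Since $\nabla F$ is uniformly continuous on bounded sets, $\int_0^T\|r\|\to0$. Lemma 2.2 gives $X^\alpha-Y\to0$ uniformly on $[0,T]$, and $Y\to\bar X$ uniformly there. □

### 3.2. Optimization by the average system

**Theorem 3.2.** Under Assumption 2.1, every solution of (4) satisfies $d(\bar X(t))\to0$ as $t\to\infty$.

*Proof.* Fix $\varepsilon>0$ and take $M$ from Lemma 2.3. From some time on, $s\le1/M$. After that time, whenever $d(\bar X)\ge\varepsilon$, inequality (6) gives

$$\frac12\frac{\mathrm d}{\mathrm dt}\,d(\bar X)^2\le-\psi(\bar X)-sF(\bar X)\le-s\big(M\psi(\bar X)+F(\bar X)\big)\le-\frac sM .$$

Since $\int^\infty s=\infty$, the trajectory reaches $\{d\le\varepsilon\}$. It cannot leave this set, because $d$ decreases outside it. □

### 3.3. Results and concluding remarks

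Almost sure convergence implies weak convergence. Theorems 3.1 and 3.2 therefore give the main theorem of [10].

**Theorem 3.3.** Under Assumption 2.1, the solutions of (3) converge asymptotically and consensually to the optimal set in the weak sense. That is, $X^\alpha$ converges weakly to $\bar X$ in $C([0,\infty);\mathbb R^{nN})$ as $\alpha\to0$, and $d(\bar X(t))\to0$ as $t\to\infty$. If (1) has a unique solution, then almost surely

$$\lim_{t\to\infty}\lim_{\alpha\to0}X^\alpha(t)=X^*.$$

**Remark 3.4.** The proofs of Theorems 3.4 and 3.5 in [10] use that $\nabla F$ is bounded and globally Lipschitz, and that $\nabla F(X^*)=0$. None of these follows from the stated hypotheses; optimality gives only $\sum_i\nabla f_i(x^*)=0$. All three fail in the simulation of [10], where $f_1(x)=e^{x+2}$. The proof above uses none of them.

**Remark 3.5.** Only the limiting occupation frequencies of $\sigma$ were used. If the chain has several closed classes, each with a connected union graph, the proof applies path by path, with $\pi$ the stationary distribution of the class entered.

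## 4. FIXED SWITCHING SPEED

Theorem 3.3 lets $\alpha\to0$ first. The next result allows the two limits to be taken in either order, or $\alpha$ to be kept fixed. Its first step is an excitation estimate of the kind used in adaptive identification [1]. Its second is an exponential drift argument in the manner of Hajek [7].

**Theorem 4.1.** Let Assumption 2.1 hold and let the initial state be deterministic. For every $\alpha_0>0$,

$$\lim_{t\to\infty}\ \sup_{0<\alpha\le\alpha_0}\mathbb E\,d(X^\alpha(t))=0 .$$

*Proof.* Put $G=\max_Z\|\nabla F\|$. Lemma 2.2, with a constant curve in $Z$, shows that every solution of (5) satisfies

$$d(X(t))\le d(X(a))+G\int_a^ts. \tag{7}$$

Fix $\varepsilon\in(0,\frac12)$ and take $M$ from Lemma 2.3. Let $a$ be so large that $\eta(a)=\sup_{t\ge a}s(t)\le1$, and define $b=b(a)$ by $\int_a^bs=M/2$. Write $\mathcal L(t)=\mathcal L_{\sigma(t/\alpha)}$. Below, $C$ denotes deterministic constants independent of $a$ and of $\alpha\le\alpha_0$, and $\mathbb E_t$ denotes expectation given the history of $\sigma$ up to time $t/\alpha$.

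*Step 1: solutions starting near $Z$.* Let $Y$ solve (3) on $[a,\infty)$, where $Y(a)$ is determined by the history up to $a/\alpha$ and $d(Y(a))\le1$. By (7), the quantities $d(Y)$, $|F(Y)|$ and $\|\nabla F(Y)\|$ are at most $C$ on $[a,b+1]$. Integrating (6) gives the first of the bounds

$$\int_a^{b+1}Y^T\mathcal LY\,dt\le C,\qquad\int_a^{b+1}\|\dot Y\|^2dt\le C .$$

The second follows from $\|\mathcal LY\|^2\le\|\mathcal L\|\,Y^T\mathcal LY$ and $s^2\le s$. Also,

$$Y(t)^T\mathcal L(t+1)Y(t)\le2\,Y(t+1)^T\mathcal L(t+1)Y(t+1)+C\int_t^{t+1}\|\dot Y\|^2 ,$$

so the integral of the left side over $[a,b]$ is at most $C$.

The transition probabilities $p_{ij}(u)$ are continuous, positive for $u>0$, and tend to $\pi_j>0$ [12, Theorems 3.2.1 and 3.6.2]. Hence $p_{ij}(u)\ge c>0$ for all $i,j$ and $u\ge1/\alpha_0$. The Markov property gives $\mathbb E_t\,\mathcal L(t+1)\succeq c\bar{\mathcal L}$, and therefore $\mathbb E_a\int_a^b\psi(Y)\,dt\le C$. Consequently

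$$W=2M\int_a^bs\,\psi(Y)\,dt\qquad\text{satisfies}\qquad\mathbb E_aW\le C\eta(a).$$

Whenever $d(Y)\ge\varepsilon$, inequality (6) and Lemma 2.3 give

$$\frac{\mathrm d}{\mathrm dt}\,d(Y)^2\le-\frac{2s}M+2Ms\,\psi(Y).$$

If $d(Y)>\varepsilon$ throughout $[a,b]$, integration yields $d(Y(b))^2\le 1-1+W$. Otherwise, integrate from the last time in $[a,b]$ at which $d(Y)\le\varepsilon$. In both cases $d(Y(b))\le\varepsilon+\sqrt W$. Since also $d(Y(b))\le C$, there is $a_0$, independent of $\alpha$, such that

$$\mathbb E_a\,e^{d(Y(b))}\le e^\varepsilon+C\sqrt{\eta(a)}\le\theta:=e^{2\varepsilon}\qquad(a\ge a_0). \tag{8}$$

*Step 2: arbitrary solutions.* Take for $Y(a)$ the point of $\{d\le1\}$ nearest to $X^\alpha(a)$. By Lemma 2.2,

$$d(X^\alpha(b))\le\big(d(X^\alpha(a))-1\big)_++d(Y(b)).$$

Put $u(t)=\sup_{\alpha\le\alpha_0}\mathbb E\,e^{d(X^\alpha(t))}-1$, which is locally bounded by (7). Since $e^{(x-1)_+}\le1+(e^x-1)/e$ for $x\ge0$, inequality (8) yields

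$$u(b(a))\le\theta-1+\frac\theta e\,u(a)\qquad(a\ge a_0).$$

Every large $t$ is reached from a point of $[a_0,b(a_0))$ by iterating $b$, and the number of iterations tends to infinity with $t$. As $\theta<e$,

$$\limsup_{t\to\infty}u(t)\le\frac{\theta-1}{1-\theta/e}.$$

Let $\varepsilon\to0$ and use $d\le e^d-1$. □

## 5. EXAMPLE

Reference [10] speaks of *the* optimal solution, although its hypotheses allow several. We show that the trajectory may then fail to converge, even for a fixed graph and bounded Lipschitz gradients. The construction is in the spirit of the irregular regularization paths of Bolte and Pauwels [6]. Convex hulls of alternating points are an old source of counterexamples; see Kruskal [13].

Take $N=2$, $n=3$ and a single graph with one edge of weight $1$, so that (3) and (4) coincide. For $k\ge1$ put

$$s_k=\frac1k,\qquad v_k=\frac5{5+2s_k},\qquad c_k=\big((-1)^k,v_k,v_k^2\big),\qquad p_k=(0,-2v_k,1).$$

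Let $K$ be the convex hull of the compact set $\{c_k:k\ge1\}\cup\{(\pm1,1,1)\}$. Let $\rho(r)=r^2/2$ for $|r|\le3$ and $\rho(r)=3|r|-9/2$ otherwise. For $x=(u,v,w)$ define

$$f_1(x)=\rho(\operatorname{dist}(x,K)),\qquad f_2(x)=w+\rho(v-5).$$

Both functions are convex with bounded Lipschitz gradients. Their sum is coercive, so the optimal set is nonempty and compact.

Since $p_k^T(u,v,v^2)=(v-v_k)^2-v_k^2$, the point $c_k$ is the only minimizer of $p_k^Tx$ on $K$. As $\|p_k\|<3$, it follows that

$$\nabla f_1(x)=-p_k\iff x=c_k-p_k. \tag{9}$$

While $s=s_k$, the system is the gradient flow of the convex function

$$\Phi_k(x_1,x_2)=\tfrac12\|x_1-x_2\|^2+s_k\big(f_1(x_1)+f_2(x_2)\big).$$

The point $X_k=\big(c_k-p_k,\ c_k-(1+s_k)p_k\big)$ is critical for $\Phi_k$. Indeed, at this point $x_1-x_2=s_kp_k$ and $\nabla f_1(x_1)=-p_k$. The middle coordinate of $x_2$ is $(3+2s_k)v_k=5-2v_k$, so $\nabla f_2(x_2)=p_k$.

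By strict convexity of the quadratic term, all minimizers of $\Phi_k$ have the same difference $x_1-x_2$. They therefore satisfy $\nabla f_1(x_1)=-p_k$, and (9) shows that $X_k$ is the only one. The gradient flow of $\Phi_k$ thus converges to $X_k$ from every initial state, by Theorem 3.2 for one agent and a change of time.

Fix an initial state and put $t_1=0$. Successively set $s=s_k$ on $[t_k,t_{k+1})$, choosing $t_{k+1}\ge t_k+k$ so large that $\|\bar X(t_{k+1})-X_k\|<\frac12$. This gain satisfies (2). The first coordinate of $\bar X(t_{k+1})$ lies within $\frac12$ of $(-1)^k$, so $\bar X(t)$ has no limit. Convergence to the set $Z$ in Theorem 3.3 therefore cannot in general be replaced by convergence to a point.
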